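\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,parskip,geometry,amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*),leftmargin=*}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\bar\varepsilon}
\newcommand{\sx}{\mathsf{x}}
\newcommand{\sy}{\mathsf{y}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{var}

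\title{Marginals of the Bayesian Lasso in High Dimension\\ and the Limits of Location--Scale Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In fixed dimension, the active coordinates of an $\ell_1$-penalized generalized posterior can be calibrated by an affine map at any learning rate $\eta$.
We study what happens when the number $d$ of inactive coordinates is large.
For the squared loss, we bound the total-variation distance between the marginal posterior of $s$ coordinates and an explicit law centered at a log-barrier version of the lasso.
The bound holds for any design that meets checkable rank, leverage, and strict complementarity conditions.
For standardized data and fixed tuning it is of order $(s+\log n)/\sqrt n$, whatever the value of $d$.
For a class of sub-Gaussian designs, with $s$ fixed and under growth and complementarity conditions, the inactive coordinates replace the penalty $\lambda$ by $\lambda+2d/(\eta n^2\lambda)$.
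At fixed tuning, calibration around the posterior mean then loses its coverage at $d\asymp n^{3/2}$, and every affine calibration fails once $d/n^2$ is large.
In a sparse linear model with $p\gg n\log n$ independent Gaussian covariates and $\log p=O(n)$, the smallest posterior error for a coefficient $\beta_j\ne0$ over deterministic penalties is asymptotically $\min\{|\beta_j|,\sqrt{8p/\eta}/n\}$.
For general convex losses, under stronger design conditions, the inactive coordinates act as a Gaussian random effect.
\end{abstract}
\noindent\textit{Keywords: Bayesian lasso; Bernstein--von Mises; Generalized Bayes; High dimension; Learning rate; Log-concavity; Sandwich variance.}

\section{Introduction}

A generalized posterior weights a prior by the exponential of a negative loss, multiplied by a learning rate $\eta$ \citep{bissiri}.
Its spread need not match the sampling variability of its center, and an affine transformation of the draws can remove the mismatch \citep{shaby}.
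\citet{tamano} justify such a calibration when a penalty is scaled together with the loss, so that the target is free of $\eta$.
For the $\ell_1$ penalty, their Section~D shows that the active coordinates are asymptotically normal, while the inactive ones have asymmetric Laplace limits at scale $n^{-1}$ and can be ignored.
The dimension is fixed in that theory, and diverging dimensions are left open.
This is the case of most interest for the $\ell_1$ penalty.
With the squared loss the posterior is the Bayesian lasso \citep{park}, which is often used with far more covariates than observations.

Existing theory says little about the marginals of this posterior when the number $p$ of covariates is much larger than $n$.
\citet{castillo} prove in the sequence model that the full posterior contracts more slowly than its mode.
\citet{dalalyan} give prediction bounds for the posterior mean that match those of the lasso at a learning rate of order $p$.
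Normal limits for sparse regression are available for priors that select a model \citep{castillo,li}.
Marginals under continuous priors have been characterized for $p$ proportional to $n$ \citep{saenz}, and mixed-rate limits are known in fixed dimension \citep{bochkina}.
The approximation closest to ours is that of \citet{michoel}, who derives saddle-point equations for the Bayesian lasso in the low-temperature limit.
Mean-field bounds for log-concave measures are given by \citet{lacker}, and Gaussian approximations to the effect of many nuisance coefficients by \citet{boom}.
That many weak covariates act as a ridge penalty is familiar for point estimators \citep{kobak}, and the lava estimator imposes a sparse and a dense component by design \citep{lava}.

In this paper, we approximate these marginals with an error bound that does not grow with the dimension, and we use the bound to find where calibration stops working.
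First, for the squared loss, we prove a finite-sample total-variation bound for a fixed design under three conditions that can be checked from the data (Theorem~\ref{thm:main}).
Second, for sub-Gaussian designs with bounded spectrum, we give conditions under which the marginal is again a lasso posterior, with a smaller learning rate and a larger penalty (Theorem~\ref{thm:eff}).
The learning rate thereby enters the target, which produces two thresholds for calibration, at $n^{3/2}$ and $n^2$ inactive coordinates.
Third, for independent Gaussian covariates, we determine the best accuracy the Bayesian lasso can attain for a nonzero coefficient, including the constant (Corollary~\ref{cor:blasso}).
At a fixed learning rate, consistency requires $p=o(n^2)$, although the posterior mode tolerates exponentially many covariates.
We also give an extension to convex losses, which shows that the target moves for Huber regression as well.

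\section{Problem setup}
\label{sec:setup}

We begin with the posterior.
Let $y\in\RR^n$, and let $X\in\RR^{n\times p}$ have columns $x_j$.
For $\lambda,\eta>0$, put
\begin{equation}
\label{eq:post}
    \Pi(\mathrm d\theta)\propto\exp\Bigl\{-\frac\eta2\|y-X\theta\|^2-a\|\theta\|_1\Bigr\}\,\mathrm d\theta,
    \qquad a=\eta n\lambda .
\end{equation}
Its mode is the lasso with penalty $\lambda$, for every $\eta$.
Split the coordinates into a set $A$ of size $s\ge1$ and its complement $I$ of size $d\ge1$, and write $\theta=(\alpha,\gamma)$ and $X=(X_A,X_I)$.
We call $I$ inactive, although $A$ may contain null coordinates too.
The object of study is the marginal law $\Pi_A$ of $\alpha$.

Here $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_k$ is the $\ell_k$ norm, and $\|x\|_B^2=x^\top Bx$.
Scalar functions act on vectors coordinatewise.
Total variation is the supremum of probability differences over measurable sets.
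Constants $C$ may change from line to line.

Three matrices and numbers describe the inactive columns:
\begin{equation}
\label{eq:lev}
    V=X_I/a,\qquad \Sigma=\eta^{-1}I_n+2VV^\top,\qquad \eps=\max_{j\in I}v_j^\top\Sigma^{-1}v_j ,
\end{equation}
where $v_j=x_j/a$.
Thus $2\eps$ is the largest ridge leverage of an inactive column.
If $\|x_j\|^2\le n$ for $j\in I$, then $\eps\le(\eta n\lambda^2)^{-1}$ for every $d$.

The approximation is centered at the following estimator.
Let $\Lambda(z)=-\log(1-z^2)$, $|z|<1$, be the cumulant generating function of the Laplace density $e^{-|t|}/2$, and let $\phi(t)=\sup_z\{tz-\Lambda(z)\}$.
Define
\begin{equation}
\label{eq:barrier}
    \hat\theta=(\hat\alpha,\hat\gamma)
    =\arg\min_\theta\Bigl\{\frac\eta2\|y-X\theta\|^2+a\|\alpha\|_1+\sum_{j\in I}\phi(a\theta_j)\Bigr\},
\end{equation}
and put $\hat u=\eta(y-X\hat\theta)$ and $\hat z=V^\top\hat u$.
The dual of this convex problem is the lasso dual with the logarithmic barrier $\Lambda$ in place of each inactive constraint.
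Equations of this type appear in \citet{michoel}.

\begin{assumption}[Fixed design]
\label{ass:fixed}
The matrix $X_A$ has rank $s$, the leverage satisfies $\eps>0$ and $\eps\log n\le1$, and $\|\hat z\|_\infty\le1-\delta$ for some $\delta\in(0,1)$.
\end{assumption}
The last condition is strict complementarity for \eqref{eq:barrier}.
It asks that nearly active coordinates be placed in $A$.
No model for $y$ is assumed.

For asymptotic statements we use a sampling model whose law may depend on $n$.
\begin{assumption}[Random design]
\label{ass:random}
The rows of $(X_A,X_I,y)$ are i.i.d.\ copies of $(\sx_A,\sx_I,\sy)$, the size $s$ is fixed, $\log p=O(n)$, and $\eta$ lies in a fixed compact subset of $(0,\infty)$.
For a constant $C_0$:
\begin{enumerate}
    \item $\sx_I=\Gamma^{1/2}\mathsf e$, where $\Gamma$ has unit diagonal and $\|\Gamma\|\le C_0$. The coordinates of $\mathsf e$ are independent and centered, with variance one and sub-Gaussian norm at most $C_0$.
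    \item The response $\sy$ and the coordinates of $\sx_A$ have sub-Gaussian norm at most $C_0$, and $J=\EE[\sx_A\sx_A^\top]\succeq C_0^{-1}I_s$.
\end{enumerate}
\end{assumption}
The dependence between $\sx_I$ and $(\sx_A,\sy)$ is unrestricted, so the linear model may be misspecified.
For $l>0$, let $\alpha^l$ minimize $\EE(\sy-\sx_A^\top\alpha)^2/2+l\|\alpha\|_1$, and let $\check\alpha^l$ minimize its empirical version.
We say that \emph{strict complementarity holds at $l$} if, for a fixed $\delta\in(0,1)$,
\begin{equation}
\label{eq:sc}
    \|c(\alpha^l)\|_\infty\le(1-\delta)l,\qquad c(\alpha)=\EE[\sx_I(\sy-\sx_A^\top\alpha)].
\end{equation}
In that case $(\alpha^l,0)$ is the population lasso with penalty $l$.

\section{Main results}
\label{sec:main}

This section approximates $\Pi_A$, first for a fixed design and then for a random one.
The proofs are in Section~\ref{supp:main}.

The basic step concerns the score of a weighted sum of Laplace variables.
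Let $V\in\RR^{n\times d}$ and $\omega>0$.
Let $Z$ be the density of $Vt+\sqrt\omega\,g$, where $t$ has independent coordinates with density $e^{-|t|}/2$ and $g\sim N(0,I_n)$ is independent of $t$.
Write $u(r)=-\nabla\log Z(r)$.
With $V$ as in \eqref{eq:lev} and $\omega=1/\eta$, the density of $\Pi_A$ is proportional to $e^{-a\|\alpha\|_1}Z(y-X_A\alpha)$.

\begin{proposition}[Score approximation]
\label{prop:score}
For each $\delta\in(0,1)$ there are $\eps_\delta,C_\delta>0$ with the following property.
Let $\Sigma=\omega I_n+2VV^\top$, and suppose that $\max_jv_j^\top\Sigma^{-1}v_j\le\eps\le\eps_\delta$ and $\eps\log n\le1$.
For all $r,\bar u\in\RR^n$ with $\|V^\top\bar u\|_\infty\le1-\delta$,
\begin{equation}
\label{eq:score}
    \|u(r)-\bar u\|_\Sigma\le\bigl\|r-\omega\bar u-V\Lambda'(V^\top\bar u)\bigr\|_{\Sigma^{-1}}+C_\delta\,\eps\,\|r\|_{\Sigma^{-1}} .
\end{equation}
\end{proposition}
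We call the vector in the first term on the right the \emph{residual} of $\bar u$.
It vanishes at the saddle point.
When the saddle point meets the margin condition, it therefore gives the whole $n$-dimensional score with relative error $O(\eps)$.

To turn this into a statement about the posterior, put
\[
    S=\eta^{-1}I_n+V\diag\{\Lambda''(\hat z)\}V^\top,\qquad H=X_A^\top S^{-1}X_A,
\]
\[
    \widehat\Pi_A(\mathrm d\alpha)\propto\exp\Bigl\{-a\|\alpha\|_1+\hat u^\top X_A\alpha-\frac12\|\alpha-\hat\alpha\|_H^2\Bigr\}\,\mathrm d\alpha .
\]
The central result of the paper compares this $s$-dimensional law with $\Pi_A$.

\begin{theorem}[Dimension-free approximation]
\label{thm:main}
Under Assumption~\ref{ass:fixed}, for a constant $C_\delta$ depending only on $\delta$,
\begin{equation}
\label{eq:main}
    \|\Pi_A-\widehat\Pi_A\|_{\TV}\le C_\delta\Bigl[\eps\,\|y\|_{\Sigma^{-1}}+\sqrt\eps\,\{s+\log(1/\eps)\}\Bigr].
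\end{equation}
If $\hat\alpha$ has no zero coordinate, $\widehat\Pi_A$ may be replaced by $N(\hat\alpha,H^{-1})$ at the additional cost $\sum_{j\in A}\Phi\{-|\hat\alpha_j|/(H^{-1})_{jj}^{1/2}\}$, where $\Phi$ is the standard normal distribution function.
\end{theorem}
Suppose that $\lambda,\eta,\delta$ are fixed, $\|x_j\|^2\le n$, and $\|y\|^2=O(n)$.
The bound is then $O\{(s+\log n)/\sqrt n\}$, regardless of the number of inactive columns and of their correlations.
Those columns affect the center and the covariance, and the center can be far from the posterior mode.

\begin{example}[Collinear inactive columns]
\label{ex:collinear}
Let $s=1$, $X_A=x$ with $\|x\|^2=n$, and $x_j=cx$ for all $j\in I$, where $0<c<1$.
If $\hat\alpha>0$, the optimality conditions give $\hat z_j=c$ and
\[
    \hat\alpha=\frac{x^\top y}n-\lambda-\frac{2c^2}{1-c^2}\,\frac d{\eta n\lambda}.
\]
The first two terms form the lasso estimate.
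At fixed tuning, the last term is of order $n^{-1/2}$ already when $d\asymp\sqrt n$.
\end{example}

For designs with bounded spectrum the effect has a simpler form.
Define
\begin{equation}
\label{eq:eff}
    w=\frac1\eta+\frac{2d}{a^2},\qquad
    \lambda_*=\frac{aw}n=\lambda+\frac{2d}{\eta n^2\lambda},\qquad
    \be=\frac n{a^2w}=\frac n{\eta n^2\lambda^2+2d}.
\end{equation}
Let $\Pi_A^*(\mathrm d\alpha)\propto\exp\{-\|y-X_A\alpha\|^2/(2w)-a\|\alpha\|_1\}\,\mathrm d\alpha$.
This \emph{reduced posterior} is \eqref{eq:post} with the inactive columns deleted, learning rate $1/w$, and penalty $\lambda_*$.

\begin{theorem}[Effective learning rate and penalty]
\label{thm:eff}
Let Assumption~\ref{ass:random} hold.
\begin{enumerate}
    \item Let $\mathcal T_n$ be a deterministic set of pairs $(\lambda,\eta)$ for which strict complementarity holds at $\lambda_*$, and suppose $\sup_{\mathcal T_n}\sqrt n\,\be\to0$.
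    Then $\sup_{\mathcal T_n}\|\Pi_A-\Pi_A^*\|_{\TV}\to_p0$.
    \item Let $\sx_I$ be Gaussian and independent of $(\sx_A,\sy)$.
    Then $\|\Pi_A-\Pi_A^*\|_{\TV}\to_p0$ along every deterministic sequence $(\lambda,\eta)$ with $\be\log n\to0$.
\end{enumerate}
\end{theorem}
The growth condition in (i) holds for all $d$ if $\lambda\gg n^{-1/4}$, and for all $\lambda$ if $d\gg n^{3/2}$.
The one in (ii) holds for all $d$ if $\lambda\gg\sqrt{\log n/n}$, and for all $\lambda$ if $d\gg n\log n$.
Neither part requires a minimum signal strength within $A$.
Minimizing \eqref{eq:eff} over $\lambda$ gives
\begin{equation}
\label{eq:floor}
    \lambda_*\ge\sqrt{8d/\eta}\,/\,n ,
\end{equation}
so the effective penalty cannot be made small by lowering $\lambda$.

The last result of this section concerns other losses.
Replace $\|y-X\theta\|^2/2$ in \eqref{eq:post} by $\sum_i\rho\{y_i,(X\theta)_i\}$, where each $\rho(y_i,\cdot)$ is finite, nonnegative, and convex.
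Let $\Pi^G$ be the same posterior with the Laplace factor of each inactive coordinate replaced by the $N(0,2/a^2)$ density.
For $X_I$ of rank $n$, put
\[
    \eps_0=\tfrac12\max_{j\in I}x_j^\top(X_IX_I^\top)^{-1}x_j,\qquad z^G=\tfrac a2\,\EE_{\Pi^G}[\gamma].
\]

\begin{theorem}[Convex losses]
\label{thm:convex}
For an absolute constant $C$, the total-variation distance between the laws of $(\alpha,X_I\gamma)$ under $\Pi$ and under $\Pi^G$ is at most
\[
    C\bigl\{\eps_0(\sqrt n+\|z^G\|)+\|z^G\|_6^3+\exp(-n^{1/3})\bigr\}.
\]
\end{theorem}
No smoothness of the loss is needed.
Since $\eps_0\ge n/(2d)$, the bound can vanish only when $d\gg n^{3/2}$.

\section{Consequences for plug-in calibration}
\label{sec:calib}

This section applies Theorem~\ref{thm:eff} to the calibration of \citet{tamano}, for the squared loss.
Proofs for this section and the next are in Section~\ref{supp:cor}.

Fix $\lambda$, $\eta$, and the law of $(\sx_A,\sy)$.
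Suppose that $\alpha^\lambda$ has no zero coordinate and that $K=\var\{\sx_A(\sy-\sx_A^\top\alpha^\lambda)\}$ is positive definite.
Put $\sigma=\sgn(\alpha^\lambda)$ and $\mathcal V=J^{-1}KJ^{-1}$, and let $\hat{\mathcal V}\to_p\mathcal V$.
Write $m_A$ and $\Sigma_A$ for the exact mean and covariance of $\Pi_A$.
The calibrated draw with output center $\tilde\alpha$ is
\[
    \alpha_{\mathrm{calib}}=\tilde\alpha+\hat{\mathcal V}^{1/2}(n\Sigma_A)^{-1/2}(\alpha-m_A),\qquad\alpha\sim\Pi_A .
\]
The associated region is $\{b:n\|b-\tilde\alpha\|^2_{\hat{\mathcal V}^{-1}}\le\chi\}$, where $\chi$ is the nominal quantile of $\chi_s^2$.
A center is admissible if it equals $\check\alpha^\lambda+o_p(n^{-1/2})$.
In fixed dimension, $m_A$ is admissible for every $\eta$.

\begin{corollary}[Two dimension thresholds]
\label{cor:calib}
In this setting, let Assumption~\ref{ass:random} hold with strict complementarity at $\lambda$ and at $\lambda_*$.
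Let $d/n^2\to\kappa\in[0,\infty]$, and put $\lambda_\infty=\lambda+2\kappa/(\eta\lambda)$ and $\alpha^\infty=0$.
Then $\Pi_A$ concentrates at $\alpha^{\lambda_\infty}$, and the following hold.
\begin{enumerate}
    \item If $\alpha^{\lambda_\infty}$ has no zero coordinate, then $m_A=\check\alpha^{\lambda_*}+o_p(n^{-1/2})$.
    The conditional law of $\sqrt n(\alpha_{\mathrm{calib}}-\tilde\alpha)$ converges to $N(0,\mathcal V)$ in total variation, in probability.
    With an admissible center, the region has nominal limiting coverage for $\alpha^\lambda$.
    \item The posterior mean is admissible if and only if $d=o(n^{3/2})$.
    If $d/n^{3/2}\to c\in[0,\infty]$ and $\tilde\alpha=m_A$, the limiting coverage is
    \[
        P\Bigl\{\chi_s^2\Bigl(\frac{4c^2}{\eta^2\lambda^2}\,\sigma^\top K^{-1}\sigma\Bigr)\le\chi\Bigr\},
    \]
    where the argument of $\chi_s^2$ is the noncentrality. This limit is zero for $c=\infty$.
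    \item Suppose that $|\EE[\sx_j(\sy-\sx_A^\top\alpha^{\lambda_\infty})]|<\lambda_\infty$ for some $j\in A$, as happens for all sufficiently large $\kappa$.
    Then, with probability tending to one, all nonsingular affine images of $\Pi_A$ are at total-variation distance at least a positive constant from $N(0,\mathcal V)$.
\end{enumerate}
\end{corollary}
Between the two thresholds the posterior has a normal shape but is centered in the wrong place, so the choice of output center decides the coverage.
In case (iii), a coefficient that is active in the target has collapsed to zero under the posterior.

\begin{remark}[Correcting the penalty]
To center the posterior at a given target $\alpha^l$, one can solve $\lambda_*=l$ for $\lambda$.
By \eqref{eq:floor}, a solution exists exactly when $d\le\eta n^2l^2/8$.
The larger solution is $\lambda=[l+\{l^2-8d/(\eta n^2)\}^{1/2}]/2$.
\end{remark}

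\section{Illustrations}

\subsection{The Bayesian lasso in a sparse linear model}
Let $(\sx_A,\sx_I)\sim N(0,I_p)$, and let $\sy$ equal $\sx_A^\top\beta$ plus independent centered Gaussian noise.
The vector $\beta\in\RR^s$, the noise variance, and $\eta$ are fixed.
Taking $\eta$ to be the noise precision gives the ordinary Bayesian lasso.
For $j\in A$ with $\beta_j\ne0$ and a fixed $c\in(0,1)$, put
\[
    \Delta_n=\min\bigl\{|\beta_j|,\sqrt{8p/\eta}\,/\,n\bigr\},\qquad
    E_n=\{\theta:\sgn(\beta_j)\theta_j\ge|\beta_j|-c\Delta_n\}.
\]
The set $E_n$ contains every $\theta$ with $|\theta_j-\beta_j|\le c\Delta_n$.

\begin{corollary}[Best attainable accuracy]
\label{cor:blasso}
Let $p/(n\log n)\to\infty$ and $\log p=O(n)$.
\begin{enumerate}
    \item For every deterministic sequence $\lambda_n>0$, $\Pi(E_n)\le1/2+o_p(1)$.
    If $n\lambda_n\to\infty$, then $\Pi(E_n)\to_p0$, and equal-tailed credible intervals of any fixed level cover $\beta_j$ with probability tending to zero.
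    \item For $\lambda_n=\sqrt{2p/\eta}/n$, the ratio $|\theta_j-\beta_j|/\Delta_n$ tends to one in posterior probability.
    \item If $p/n^{3/2}\to\infty$, then $\sup_{\lambda>0}\Pi(E_n)\le1/2+o_p(1)$.
    The bound then also holds for every data-selected penalty and under every hyperprior on $\lambda$.
\end{enumerate}
\end{corollary}
Some deterministic penalty thus makes the posterior of $\theta_j$ consistent if and only if $p=o(n^2)$.
By comparison, the posterior mode with $\lambda\asymp\sqrt{\log p/n}$ is consistent whenever $\log p=o(n)$.

\subsection{Huber and other Lipschitz losses}
Let $\rho(y,\cdot)\ge0$ be convex and Lipschitz, with a constant free of $y$.
This includes the Huber, quantile, and logistic losses.
For $g\sim N(0,1)$, define
\[
    \rho_v(y,t)=-\eta^{-1}\log\EE\exp\{-\eta\rho(y,t+\sqrt v\,g)\}.
\]

\begin{corollary}[Smoothed target]
\label{cor:huber}
Let the rows be i.i.d., and fix $\lambda$, $\eta$, and the law of $(\sx_A,\sy)$, with $\EE\|\sx_A\|+\EE\rho(\sy,0)<\infty$.
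Let $\sx_I\sim N(0,I_d)$ be independent of $(\sx_A,\sy)$, and let $d/n^2\to\kappa\in(0,\infty)$.
Then the bound in Theorem~\ref{thm:convex} is $O_p(n^{-1/2})$, and $\Pi_A$ concentrates on the minimizers of
\begin{equation}
\label{eq:smooth}
    \EE\rho_v(\sy,\sx_A^\top\alpha)+\lambda\|\alpha\|_1,\qquad v=2\kappa/(\eta\lambda)^2 .
\end{equation}
For the Huber loss, zero is the only minimizer if $2\kappa>\eta\lambda\max_{j\in A}\EE|\sx_j\sy|$.
\end{corollary}

\section{Discussion}

Scaling the penalty with the loss keeps the posterior mode free of the learning rate, but in high dimension it does not do the same for the posterior mass.
Each inactive coordinate has size $(\eta n\lambda)^{-1}$, and together they shift the active marginal.
Theorem~\ref{thm:main} computes this shift by one convex optimization.
Comparing $\hat\alpha$ with the lasso, on the scale of $H^{-1/2}$, therefore shows before any sampling whether the fixed-dimensional description applies to a given data set.

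Several restrictions remain.
The thresholds in Corollary~\ref{cor:calib} are proved for the squared loss and fixed $s$, and Example~\ref{ex:collinear} shows that they can be lower without a bound on the spectrum.
When $\sqrt n\,\be$ does not vanish, Theorem~\ref{thm:eff} needs Gaussian inactive covariates that are independent of the other variables.
For other losses we identify the limiting target, but not the sampling law of the posterior center.
The asymptotic results keep $\eta$ in a compact set, so they do not cover a prior on the noise variance whose posterior drifts to zero.

\begin{thebibliography}{99}\small
\bibitem[Bissiri et~al.(2016)]{bissiri} Bissiri, P.~G., Holmes, C.~C., and Walker, S.~G. (2016). A general framework for updating belief distributions. \emph{J. R. Stat. Soc. B}, 78:1103--1130.
\bibitem[Bobkov and Ledoux(2000)]{bobkov} Bobkov, S.~G. and Ledoux, M. (2000). From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{Geom. Funct. Anal.}, 10:1028--1052.
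\bibitem[Bochkina and Green(2014)]{bochkina} Bochkina, N.~A. and Green, P.~J. (2014). The Bernstein--von Mises theorem and nonregular models. \emph{Ann. Statist.}, 42:1850--1878.
\bibitem[Borell(1974)]{borell} Borell, C. (1974). Convex measures on locally convex spaces. \emph{Ark. Mat.}, 12:239--252.
\bibitem[Castillo et~al.(2015)]{castillo} Castillo, I., Schmidt-Hieber, J., and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. \emph{Ann. Statist.}, 43:1986--2018.
\bibitem[Chernozhukov et~al.(2017)]{lava} Chernozhukov, V., Hansen, C., and Liao, Y. (2017). A lava attack on the recovery of sums of dense and sparse signals. \emph{Ann. Statist.}, 45:39--76.
\bibitem[Cule and Samworth(2010)]{cule} Cule, M. and Samworth, R. (2010). Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. \emph{Electron. J. Stat.}, 4:254--270.
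\bibitem[Dalalyan et~al.(2018)]{dalalyan} Dalalyan, A.~S., Grappin, E., and Paris, Q. (2018). On the exponentially weighted aggregate with the Laplace prior. \emph{Ann. Statist.}, 46:2452--2478.
\bibitem[Kobak et~al.(2020)]{kobak} Kobak, D., Lomond, J., and Sanchez, B. (2020). The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. \emph{J. Mach. Learn. Res.}, 21(169).
\bibitem[Lacker et~al.(2024)]{lacker} Lacker, D., Mukherjee, S., and Yeung, L.~C. (2024). Mean field approximations via log-concavity. \emph{Int. Math. Res. Not.}
\bibitem[Li and Lu(2026)]{li} Li, H. and Lu, X. (2026). Bernstein--von Mises theorem for sparse generalized linear models. arXiv:2605.27137.
\bibitem[Michoel(2018)]{michoel} Michoel, T. (2018). Analytic solution and stationary phase approximation for the Bayesian lasso and elastic net. \emph{Adv. Neural Inf. Process. Syst.}, 31.
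\bibitem[Park and Casella(2008)]{park} Park, T. and Casella, G. (2008). The Bayesian lasso. \emph{J. Amer. Statist. Assoc.}, 103:681--686.
\bibitem[Rudelson and Vershynin(2013)]{rudelson} Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.}, 18(82).
\bibitem[S\'aenz and Sur(2026)]{saenz} S\'aenz, M. and Sur, P. (2026). Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out. arXiv:2601.00091.
\bibitem[Saumard and Wellner(2014)]{saumard} Saumard, A. and Wellner, J.~A. (2014). Log-concavity and strong log-concavity: a review. \emph{Stat. Surv.}, 8:45--114.
\bibitem[Shaby(2014)]{shaby} Shaby, B.~A. (2014). The open-faced sandwich adjustment for MCMC using estimating functions. \emph{J. Comput. Graph. Statist.}, 23:853--876.
\bibitem[Tamano and Tomo(2025)]{tamano} Tamano, S. and Tomo, Y. (2025). Location--scale calibration for generalized posteriors. arXiv preprint.
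\bibitem[Tropp(2012)]{tropp} Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12:389--434.
\bibitem[van den Boom et~al.(2021)]{boom} van den Boom, W., Reeves, G., and Dunson, D.~B. (2021). Approximating posteriors with high-dimensional nuisance parameters via integrated rotated Gaussian approximation. \emph{Biometrika}, 108:269--282.
\end{thebibliography}

\clearpage
\appendix
\begin{center}{\Large\bfseries Supplement}\end{center}

\section{Tools for log-concave laws}

We rely on the following standard facts.
\begin{enumerate}[label=(F\arabic*)]
    \item Marginals and linear images of log-concave laws are log-concave.
    Such a law $\mu$ satisfies $\mu\{(E+E')/2\}^2\ge\mu(E)\mu(E')$.
    A real log-concave variable $t$ has a nondecreasing hazard rate, and $\EE|t|\ge c_0(\EE t^2)^{1/2}$ for an absolute $c_0>0$ \citep{borell,saumard}.
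    If log-concave densities converge in total variation to a density, their moments converge \citep[Proposition~2]{cule}.
    \item Call a density $q$ on $\RR^k$ \emph{$H$-strongly log-concave} if $-\log q-\|\cdot\|_H^2/2$ is convex, with the value $+\infty$ allowed.
    Then $\mathrm{KL}(f,q)\le\frac12\EE_f\|\nabla\log(f/q)\|_{H^{-1}}^2$.
    A function that is $1$-Lipschitz for $\|\cdot\|_H$ exceeds its mean by $x$ with $q$-probability at most $e^{-x^2/2}$ \citep{bobkov}.
    By integration by parts, the mean squared $H$-distance to the mode, and hence to the mean, is at most $k$.
    \item For independent symmetric random matrices $G_j$ and $\vartheta>0$, the probability that $\lambda_{\min}(\sum G_j)\le x$ is at most $e^{\vartheta x}\operatorname{tr}\exp(\sum\log\EE e^{-\vartheta G_j})$ \citep[Theorem~3.6]{tropp}.
    \item If $\mathsf e$ is as in Assumption~\ref{ass:random}, then $|\mathsf e^\top B\mathsf e-\operatorname{tr}B|\le C(\|B\|_F\sqrt x+\|B\|x)$ with probability at least $1-2e^{-x}$ \citep{rudelson}.
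\end{enumerate}

The next lemma turns a local bound on scores into a global bound in total variation.

\begin{lemma}[Localization]
\label{lem:local}
Let $f$ and $q$ be positive densities, with $f$ log-concave and $q$ $H$-strongly log-concave.
Let $\mathcal K$ be a symmetric convex body, and put $E_k=x_0+k\mathcal K$.
If $\log(f/q)$ is $\Delta$-Lipschitz on $E_3$ for $\|\cdot\|_H$, then $\|f-q\|_{\TV}\le5\{\Delta/2+q(E_1^c)\}$.
\end{lemma}

\begin{proof}
Put $b=\Delta/2+q(E_1^c)$. We may assume $b<1/5$.
By (F2) and Pinsker's inequality, the conditional laws of $f$ and $q$ given $E_3$ are within $\Delta/2$ in total variation.
Hence $f(E_1\mid E_3)\ge1-b$, that is, $f(E_3)\le(1+b')f(E_1)$ with $b'=b/(1-b)<1/4$.

For $k\ge3$ put $\pi_k=f(E_1\mid E_k)$.
As in Borell's lemma, the midpoint of a point of $E_1$ and a point outside $E_3$ lies outside $E_1$.
Applying (F1) to $f(\cdot\mid E_k)$ gives $(1-\pi_k)^2\ge\pi_k\{1-(1+b')\pi_k\}$, or
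\[
    (1-\pi_k)(2\pi_k-1)\le b'\pi_k^2 .
\]
This excludes $\pi_k=2/3$.
Since $\pi_k$ is continuous in $k$ and $\pi_3>4/5$, we have $\pi_k>2/3$ for all $k$, and so $1-\pi_k\le4b'/3\le5b/3$.
Letting $k\to\infty$ gives $f(E_1^c)\le5b/3$.
Finally, $\|f-q\|_{\TV}\le f(E_3^c)+\Delta/2+q(E_3^c)\le8b/3$.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}
\label{supp:main}

\subsection{The score approximation}

We use the normal scale mixture representation of the Laplace law, as in \citet{park}.
Let the $\tau_j$ be independent with density $e^{-\tau/2}/2$ on $(0,\infty)$, and let $t_j\mid\tau\sim N(0,\tau_j)$ independently.
Write $\av\cdot$ for expectation over $(t,\tau)$ given $Vt+\sqrt\omega g=r$, and $|\cdot|_k$ for the corresponding $L^k$ norm.
Probabilities in this subsection refer to this conditional law.

Put $\Sigma_\tau=\omega I_n+V\diag(\tau)V^\top$.
The conditional density of $\tau$ is proportional to
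\begin{equation}
\label{eq:taudens}
    \det(\Sigma_\tau)^{-1/2}\exp\Bigl(-\frac12r^\top\Sigma_\tau^{-1}r-\frac12\sum_j\tau_j\Bigr).
\end{equation}
Define
\[
    B_j=v_j^\top\Sigma_\tau^{-1}r,\qquad Q_j=v_j^\top\Sigma_\tau^{-1}v_j,\qquad z_j=v_j^\top u(r),\qquad m_j=\av{t_j}.
\]
Then
\begin{equation}
\label{eq:ident}
    r=\omega u(r)+Vm,\qquad z_j=\av{B_j}=\av{\sgn t_j},\qquad m_j=\av{\tau_jB_j}.
\end{equation}
The first two equalities follow by differentiating $Z$ as a mixture over $t$ and over $\tau$, respectively.
The third follows by integrating the $t_j$-derivative of the conditional density of $t$.
The last uses the Gaussian conditional mean of $t_j$ given $\tau$.

Given $t$, the $\tau_j$ are independent, with densities proportional to $\tau^{-1/2}\exp\{-t_j^2/(2\tau)-\tau/2\}$.
Their Laplace transforms are $(1+2x)^{-1/2}\exp\{-|t_j|(\sqrt{1+2x}-1)\}$.
Differentiating at zero gives
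\begin{equation}
\label{eq:taumom}
    |\tau_j|_k\le C(1+|t_j|_k),\qquad k=2,4 .
\end{equation}

\begin{lemma}[Fluctuations]
\label{lem:fluct}
Suppose $\max_jv_j^\top\Sigma^{-1}v_j\le\eps\le1/44$ and $\eps\log n\le1$.
For an absolute constant $C$ and every $r$,
\[
    |Q_j|_{10}\le C\eps,\qquad|B_j-z_j|_8\le C\sqrt\eps,\qquad
    \sum_j|B_j|_2^2\le C\|r\|_{\Sigma^{-1}}^2,
\]
and $0\preceq\nabla u(r)\preceq C\Sigma^{-1}$.
\end{lemma}

\begin{proof}
Given $t$, the law of $\tau_j$ has a nondecreasing density relative to $\chi_1^2$.
We can therefore couple $\tau_j\ge g_j^2$ for all $j$, with $g_j$ i.i.d.\ standard normal.
Put $e_j=\Sigma^{-1/2}v_j$ and $D=\omega\Sigma^{-1}$, so that $\|e_j\|^2\le\eps$ and $D+2\sum e_je_j^\top=I_n$.
Then
\[
    \Sigma^{-1/2}\Sigma_\tau\Sigma^{-1/2}\succeq G=D+\sum_jg_j^2e_je_j^\top .
\]
Let $c_\vartheta=\log(1+2\vartheta\eps)/(4\eps)\le\vartheta/2$.
Since $\log(1+x)/x$ decreases, for $e_j\neq0$,
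\[
    \log\EE\exp(-\vartheta g_j^2e_je_j^\top)=-\frac{\log(1+2\vartheta\|e_j\|^2)}{2\|e_j\|^2}\,e_je_j^\top\preceq-2c_\vartheta e_je_j^\top .
\]
Also $-\vartheta D\preceq-c_\vartheta D$.
By (F3) with $\vartheta=1/(4\eps x)$, and because $n\le e^{1/\eps}$,
\[
    P\{\lambda_{\min}(G)\le x\}\le ne^{\vartheta x-c_\vartheta}\le n(2ex)^{1/(4\eps)}\le(2e^5x)^{1/(4\eps)} .
\]
The exponent is at least $11$, so $L=\|\Sigma^{1/2}\Sigma_\tau^{-1}\Sigma^{1/2}\|$ satisfies $|L|_{10}\le C$.
The first and third claims follow from $Q_j\le\eps L$ and $\sum_jB_j^2\le L^2\|r\|_{\Sigma^{-1}}^2/2$.
The density $Z$ is log-concave, and $\nabla u$ equals $\av{\Sigma_\tau^{-1}}$ minus the conditional covariance of $\Sigma_\tau^{-1}r$.
This proves the last claim.

Log-concavity of $Z$ also gives, for every real $x$,
\[
    \av{\exp(xB_j-x^2Q_j/2)}=Z(r-xv_j)/Z(r)\le e^{xz_j}.
\]
Markov's inequality with $x=\pm\eps^{-1/2}$ yields
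\[
    P(|B_j-z_j|>k\sqrt\eps)\le2e^{-k/2}+P(Q_j>k\eps)\le2e^{-k/2}+Ck^{-10},
\]
which proves the second claim.
\end{proof}

The mean of each coordinate is almost determined by the mean of its sign.

\begin{lemma}[Means and signs]
\label{lem:sign}
For each $\delta\in(0,1)$ there are $\delta'\in(0,\delta)$ and $\eps_\delta,C_\delta>0$ such that, under the conditions of Lemma~\ref{lem:fluct} with $\eps\le\eps_\delta$:
\begin{enumerate}
    \item if $|z_j|>1-\delta'$, then $\sgn(z_j)m_j\ge2+1/\delta$;
    \item if $|z_j|\le1-\delta'$, then $|m_j-\Lambda'(z_j)|\le C_\delta\,\eps\,|B_j|_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $j$ and drop it from the notation.
The logarithmic derivative of \eqref{eq:taudens} in $\tau=\tau_j$ is $(B^2-Q-1)/2$, and $\partial_\tau B=-QB$.
Both $B$ and $Q$ are bounded because $\omega>0$.
For $f=1$ and $f=\tilde B=B-z$, integration by parts gives
\[
    \av{\tau f(1-B^2+Q)}=2\av{f+\tau\partial_\tau f}.
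\]
With $T=2z\tilde B+\tilde B^2-Q$, these two identities read
\begin{equation}
\label{eq:stein}
    (1-z^2)\av\tau=2+\av{\tau T},\qquad
    (1-z^2)\av{\tau\tilde B}=\av{\tau\tilde BT}-2\av{\tau QB}.
\end{equation}
By (F1), the marginal density of $t$ is $f_t(x)=e^{-|x|}h(x)$ with $h$ log-concave.
By \eqref{eq:ident}, it gives mass $(1\pm z)/2$ to the two half-lines.

(i) By symmetry, let $z>1-\delta'$.
The first identity in \eqref{eq:stein}, Lemma~\ref{lem:fluct}, and \eqref{eq:taumom} give
\[
    2\le|\tau|_2\,|1-z^2-T|_2\le C(1+|t|_2)(\delta'+\sqrt\eps)
\]
with $C$ absolute.
Since $P(t<0)<\delta'/2$, fact (F1) and the Cauchy--Schwarz inequality give
\[
    m=\av{|t|}-2\av{|t|\mathbf 1\{t<0\}}\ge(c_0-\sqrt{2\delta'})\,|t|_2 .
\]
Hence $m\ge2+1/\delta$ once $\delta'$ and $\eps_\delta$ are small in terms of $\delta$.

(ii) On at least one half-line $h\le h(0)$, so that half-line has mass at most $f_t(0)$.
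Thus $f_t(0)\ge\delta'/2$.
The hazard rates of $t$ and $-t$ are nondecreasing, so $P(|t|>x)\le e^{-\delta'x/2}$.
By \eqref{eq:taumom}, $|\tau|_4\le C_\delta$.

Put $b=|B|_2$, so that $\max(|z|,|\tilde B|_2)\le b\le C$.
H\"older's inequality and Lemma~\ref{lem:fluct} give
\[
    |\av{\tau\tilde BT}|\le2|z|\,|\tau|_2|\tilde B|_4^2+|\tilde B|_2|\tau|_4(|\tilde B|_8^2+|Q|_4)\le C_\delta\eps b ,
\]
and $|\av{\tau QB}|\le|\tau|_4|Q|_4\,b\le C_\delta\eps b$.
The second identity in \eqref{eq:stein} then gives $|\av{\tau\tilde B}|\le C_\delta\eps b$.
It follows that $|\av{\tau T}|\le C_\delta\eps$, and the first identity gives $|\av\tau-2/(1-z^2)|\le C_\delta\eps$.
The claim follows from $m=z\av\tau+\av{\tau\tilde B}$ and $\Lambda'(z)=2z/(1-z^2)$.
\end{proof}

From now on, write $\psi(z)=\Lambda'(z)-2z=2z^3/(1-z^2)$.
Since $2VV^\top\preceq\Sigma$, all vectors $b$ and $e$ satisfy
\begin{equation}
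\label{eq:contr}
    \|Vb\|_{\Sigma^{-1}}\le\|b\|,\qquad\|V^\top e\|\le\|e\|_\Sigma .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:score}]
Put $u=u(r)$, $\bar z=V^\top\bar u$, and $\zeta=z-\bar z$.
We claim that for every $j$,
\begin{equation}
\label{eq:mono}
    \zeta_j\{m_j-\Lambda'(\bar z_j)\}\ge2\zeta_j^2-C_\delta\eps\,|B_j|_2\,|\zeta_j| .
\end{equation}
If $|z_j|\le1-\delta'$, this follows from Lemma~\ref{lem:sign}(ii) and $\Lambda''\ge2$.
If $z_j>1-\delta'$, then $\zeta_j>0$, and Lemma~\ref{lem:sign}(i) gives
\[
    m_j-\Lambda'(\bar z_j)-2\zeta_j=m_j-2z_j-\psi(\bar z_j)\ge1/\delta-\psi(1-\delta)\ge0 .
\]
The case $z_j<-(1-\delta')$ is symmetric.

By \eqref{eq:ident}, the residual of $\bar u$ equals $R=\omega(u-\bar u)+V\{m-\Lambda'(\bar z)\}$.
Summing \eqref{eq:mono} and using Lemma~\ref{lem:fluct} gives
\[
    (u-\bar u)^\top R\ge\|u-\bar u\|_\Sigma^2-C_\delta\eps\,\|r\|_{\Sigma^{-1}}\|\zeta\| .
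\]
The left side is at most $\|u-\bar u\|_\Sigma\|R\|_{\Sigma^{-1}}$, and $\|\zeta\|\le\|u-\bar u\|_\Sigma$ by \eqref{eq:contr}.
\end{proof}

\subsection{Fixed designs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $R=\sqrt s+\sqrt{2\log(1/\eps)}$, noting that $\eps<1/2$.
The bound is trivial unless its right side is below one.
Taking $C_\delta$ large, we may thus assume $\eps\le\eps_{\delta/2}$ and $3R\sqrt\eps\le\delta/2$.

Since $\phi'$ is the inverse of $\Lambda'$, the optimality conditions for \eqref{eq:barrier} give
\[
    X_A^\top\hat u\in a\,\partial\|\hat\alpha\|_1,\qquad
    \hat r=y-X_A\hat\alpha=\hat u/\eta+V\Lambda'(\hat z).
\]
By the first, $\widehat\Pi_A$ has mode $\hat\alpha$.
By (F2), it gives mass at most $\eps$ to $\{\|\alpha-\hat\alpha\|_H>R\}$.

The second condition reads $\hat r=S_1\hat u$, where $S_1=\eta^{-1}I_n+V\diag\{2/(1-\hat z_j^2)\}V^\top$ lies between $\Sigma$ and $\Sigma/\delta$.
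Because $\hat u^\top\hat r=\hat u^\top y-a\|\hat\alpha\|_1\le\hat u^\top y$, we get $\|\hat r\|_{S_1^{-1}}\le\|y\|_{S_1^{-1}}$.
Hence $\|\hat r\|_{\Sigma^{-1}}\le\delta^{-1/2}\|y\|_{\Sigma^{-1}}$.
Also, $2\le\Lambda''(\hat z_j)\le2\delta^{-2}$ gives $\Sigma\preceq S\preceq\delta^{-2}\Sigma$.

Let $\alpha=\hat\alpha+h$ with $\|h\|_H\le3R$, and put
\[
    r=\hat r-X_Ah,\qquad\bar u=\hat u-S^{-1}X_Ah,\qquad\zeta=V^\top(\bar u-\hat u).
\]
Then $\|\zeta\|\le3R$ and $\|\zeta\|_\infty\le3R\sqrt\eps\le\delta/2$.
The residual of $\bar u$ is
\[
    -V\{\Lambda'(\hat z+\zeta)-\Lambda'(\hat z)-\Lambda''(\hat z)\zeta\}.
\]
By \eqref{eq:contr} and Taylor's theorem, its $\Sigma^{-1}$-norm is at most $C_\delta\|\zeta\|_\infty\|\zeta\|$.
Proposition~\ref{prop:score} therefore gives
\[
    \|u(r)-\bar u\|_\Sigma\le C_\delta\bigl(\sqrt\eps R^2+\eps\|y\|_{\Sigma^{-1}}+\eps R\bigr).
\]
The gradient of $\log(\mathrm d\Pi_A/\mathrm d\widehat\Pi_A)$ at $\alpha$ is $X_A^\top\{u(r)-\bar u\}$.
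Its $H^{-1}$-norm is at most $\|u(r)-\bar u\|_S\le\delta^{-1}\|u(r)-\bar u\|_\Sigma$.
Lemma~\ref{lem:local} now proves \eqref{eq:main}.

If $\hat\alpha$ has no zero coordinate, then $\exp(\hat u^\top X_A\alpha-a\|\alpha\|_1)$ is at most one, with equality on the orthant of $\hat\alpha$.
The density of $\widehat\Pi_A$ thus dominates that of $N(\hat\alpha,H^{-1})$ on this orthant.
Their distance is at most the normal probability of its complement.
\end{proof}

\subsection{Random designs}

Put $W=X_IX_I^\top-dI_n$ and $M=2W/a^2$, so that $\Sigma=wI_n+M$.
Let $F=(y,X_A)\in\RR^{n\times(s+1)}$, and write
\[
    X_I^\top F/n=\mathsf C+N,\qquad\mathsf C=\EE[X_I^\top F/n].
\]
Since $\|\Gamma\|\le C_0$, we have $\|\mathsf C\|_F=O(1)$.
The deterministic set $\mathcal J$ of $j\in I$ whose rows satisfy $\|\mathsf C_j\|>n^{-1/2}$ therefore has $O(n)$ elements.
None of the quantities in the next lemma depends on $(\lambda,\eta)$.

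\begin{lemma}[Design bounds]
\label{lem:design}
Under Assumption~\ref{ass:random}, with $D_n=n^2+n\sqrt d$:
\begin{enumerate}
    \item $\|W\|=O_p(n+\sqrt{nd})$, and $\|X_{\mathcal J}\|$, $\|F\|$, and $\max_{j\in I}\|x_j\|$ are $O_p(\sqrt n)$;
    \item $\sum_j\|N_j\|^6=O_p(d/n^3)$, $\|F^\top WF\|=O_p(D_n)$, and $\sum_{j\in I}\|x_j^\top WF\|^6=O_p(dD_n^6)$;
    \item $\sup_l\|\alpha^l\|=O(1)$ and $\sup_l\|\check\alpha^l-\alpha^l\|=O_p(n^{-1/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For a unit vector $b\in\RR^n$, $X_I^\top b$ is $\Gamma^{1/2}$ times a vector with independent standardized sub-Gaussian coordinates.
Fact (F4) and a $1/4$-net of size $9^n$ bound $\|W\|$ and $\|X_{\mathcal J}\|$.
Bernstein's inequality and $\log p=O(n)$ give the other two bounds.

(ii) The first bound follows from Rosenthal's inequality.
Let $f$ and $f'$ be any two columns of $(y,X)$, and let $\sx_i$ be the $i$th row of $X_I$.
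It suffices to show that $f^\top Wf'$ has $L^6$ norm $O(D_n)$.
Its diagonal part $\sum_if_if_i'(\|\sx_i\|^2-d)$ has $L^6$ norm $O(n\sqrt d)$, by H\"older's inequality and (F4).

Its off-diagonal part is four times the average, over subsets $\mathcal S$ of the rows, of $G^\top G'$, where $G=\sum_{i\in\mathcal S}f_i\sx_i$ and $G'=\sum_{i\notin\mathcal S}f_i'\sx_i$.
These vectors are independent, and their means have norm $O(n)$.
After centering, their projections on any fixed unit vector have $L^6$ norm $O(\sqrt n)$.
In particular, $\|G'\|$ has $L^6$ norm $O(n+\sqrt{nd})$.
Conditioning on $G'$ shows that $(G-\EE G)^\top G'$ has $L^6$ norm $O(n^{3/2}+n\sqrt d)$, and $(\EE G)^\top G'$ has $L^6$ norm $O(n^2)$.

(iii) The first bound follows from $\EE(\sy-\sx_A^\top\alpha^l)^2\le\EE\sy^2$.
We have $X_A^\top X_A/n=J+O_p(n^{-1/2})$.
By strong convexity, $\|\check\alpha^l-\alpha^l\|$ is at most $O_p(1)$ times the difference between the empirical and population loss gradients at $\alpha^l$.
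That difference is $O_p(n^{-1/2})$ uniformly in $l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
By \eqref{eq:eff}, $d\be\le n$ and $w/n=\be\lambda_*^2$, and $w$ is bounded away from zero.
Lemma~\ref{lem:design} gives
\begin{equation}
\label{eq:M}
    \|M\|/w=O_p(\sqrt{\be}),\qquad\eps=O_p(\be).
\end{equation}
With probability tending to one, therefore, $wI_n/2\preceq\Sigma\preceq2wI_n$ and the conditions on $\eps$ in Proposition~\ref{prop:score} hold.

The law $\Pi_A^*$ has mode $\check\alpha^{\lambda_*}$ and is $H_*$-strongly log-concave, with $H_*=X_A^\top X_A/w$.
Fix $R$, and consider $\alpha=\check\alpha^{\lambda_*}+H_*^{-1/2}h$ with $\|h\|\le3R$.
Put $r=y-X_A\alpha=F\nu$, where $\nu=(1,-\alpha^\top)^\top$.
Uniformly over such $h$,
\begin{equation}
\label{eq:nbhd}
    \|\alpha-\alpha^{\lambda_*}\|=O_p(\sqrt{\be}\,\lambda_*),\qquad\|\nu\|=O_p(\sqrt w),\qquad\|r\|=O_p(\sqrt{nw}).
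\end{equation}
By (F2), $\Pi_A^*$ gives mass at most $s/R^2$ to $\{\|h\|>R\}$.
By Lemma~\ref{lem:local}, it suffices to show for each $R$ that
\begin{equation}
\label{eq:goal}
    \sup_{\|h\|\le3R}\|\mathcal G(h)\|\to_p0,\qquad
    \mathcal G(h)=H_*^{-1/2}X_A^\top\{u(r)-r/w\}.
\end{equation}

\emph{Part (i).}
Every random bound below comes from Lemma~\ref{lem:design}, so it is uniform in $h$ and over $\mathcal T_n$.
Put $\vartheta_n=\be D_n/n^{3/2}\le\sqrt n\,\be+\sqrt{\be}\to0$.
Take $\bar u=r/w-Mr/w^2$.
Then
\[
    \bar z=V^\top\bar u=\frac{c(\alpha)}{\lambda_*}+e,\qquad
    e=\frac{N\nu}{\lambda_*}-\frac{2X_I^\top WF\nu}{a^3w^2}.
\]
The two terms of $e$ have $\ell_6$ norms $O_p(d^{1/6}\sqrt{\be})$ and $O_p(d^{1/6}\sqrt{\be}\,\vartheta_n)$.
Hence $\|e\|_6^3=O_p(\sqrt n\,\be)$.
By \eqref{eq:sc} and \eqref{eq:nbhd}, $\|\bar z\|_\infty\le1-\delta/2$ with probability tending to one.

The residual of $\bar u$ is $M^2r/w^2-V\psi(\bar z)$.
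Its first term has $\Sigma^{-1}$-norm $O_p(\sqrt n\,\be)$ by \eqref{eq:M} and \eqref{eq:nbhd}.
For $j\notin\mathcal J$, we have $|c_j(\alpha)|/\lambda_*\le n^{-1/2}\|\nu\|/\lambda_*=O_p(\sqrt{\be})$.
By \eqref{eq:contr}, these coordinates contribute at most $C\|\bar z_{I\setminus\mathcal J}\|_6^3=O_p(\sqrt n\,\be)$ to the norm of the second term.
The coordinates in $\mathcal J$ contribute at most
\[
    Cw^{-1/2}\|V_{\mathcal J}\|\,\|\bar z_{\mathcal J}\|\le Cw^{-1/2}\|V_{\mathcal J}\|^2\|\bar u\|=O_p(\sqrt n\,\be).
\]
Proposition~\ref{prop:score} gives $\|u(r)-\bar u\|_\Sigma=O_p(\sqrt n\,\be)$.
Therefore
\[
    \|\mathcal G(h)\|\le\sqrt w\,\|u(r)-\bar u\|+\frac{2\|H_*^{-1/2}\|\,\|X_A^\top WF\|\,\|\nu\|}{a^2w^2}
    =O_p(\sqrt n\,\be+\vartheta_n),
\]
which proves \eqref{eq:goal}.

\emph{Part (ii).}
By the bound on $\nabla u$ in Lemma~\ref{lem:fluct}, the Lipschitz constant of $\mathcal G$ is bounded with probability tending to one.
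It thus suffices to treat one fixed $h$.
Then $r$ is independent of $X_I$, and $OX_I$ has the same law as $X_I$ for every orthogonal $O$.
Since $u(0)=0$, we may assume $r\ne0$.
Put $\varrho=\|r\|/\sqrt w=O_p(\sqrt n)$.

Take $\bar u=\Sigma^{-1}r$, whose residual is $-V\psi(\bar z)$ with $\bar z=V^\top\Sigma^{-1}r$.
The joint law of $(\bar z,\varrho)$ is unchanged if $r$ is given an independent uniformly random direction.
Over this direction, each $\bar z_j$ is sub-Gaussian with scale
\[
    \|r\|\,\|\Sigma^{-1}v_j\|/\sqrt n=O_p\bigl(\varrho\sqrt{\be/n}\bigr),
\]
uniformly in $j$.
Now $\be\log(2d)\to0$.
For $d\le n^2$ this follows from the hypothesis, and otherwise from $\be\le d^{-1/2}$.
Hence $\|\bar z\|_\infty\to_p0$, and
\[
    \|\bar z\|_6^3=O_p\{\sqrt d\,\varrho^3(\be/n)^{3/2}\}=O_p(\be\varrho).
\]
Proposition~\ref{prop:score} gives $\|u(r)-\bar u\|_\Sigma=O_p(\be\varrho)$.

Put $e=u(r)-r/w$.
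We have $\Sigma^{-1}-I_n/w=-M/w^2+M\Sigma^{-1}M/w^2$, and $r^\top Wr=O_p(\sqrt d\,\|r\|^2)$ by (F4).
With \eqref{eq:M}, these give
\[
    \|e\|=O_p\bigl(\sqrt{n\be/w}\bigr),\qquad
    \frac{r^\top e}{\|r\|^2}=O_p\Bigl(\frac{\be+\sqrt{\be/n}}w\Bigr).
\]
The lasso optimality condition gives $\|X_A^\top r\|\le\sqrt s\,aw+O_p(\sqrt{nw})=O_p(aw)$.
Also $\|H_*^{-1/2}\|=O_p(\sqrt{w/n})$ and $a\sqrt{w/n}=\be^{-1/2}$.
The component of $e$ along $r$ therefore contributes $O_p(\sqrt{\be}+n^{-1/2})$ to $\mathcal G(h)$.

Replacing $X_I$ by $OX_I$, where $Or=r$, replaces $e$ by $Oe$.
Given $(X_A,y)$, the remaining component $e_\perp$ is thus spherically symmetric in $r^\perp$.
It follows that $\|X_A^\top e_\perp\|=O_p(\|X_A\|_F\|e\|/\sqrt n)=O_p(\|e\|)$.
Its contribution to $\mathcal G(h)$ is $O_p(\sqrt{\be})$, and \eqref{eq:goal} follows.
\end{proof}

\subsection{Convex losses}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
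Put $\xi=X_I\gamma$ and $\Sigma_0=2VV^\top$.
The conditional law of $\alpha$ given $\xi$ is the same under $\Pi$ and $\Pi^G$, so it suffices to compare the densities $f$ and $q$ of $\xi$.
By (F1), both are the respective prior density of $\xi$ times a common positive log-concave function.
Thus $f$ is log-concave and $q$ is $\Sigma_0^{-1}$-strongly log-concave.
Up to a constant,
\[
    \log(f/q)(\xi)=\log Z_0(\xi)+\|\xi\|_{\Sigma_0^{-1}}^2/2,
\]
where $Z_0$ is the density of $Vt$.

Put $T=V^\top\Sigma_0^{-1}$ and $\mu=\EE_q\xi$.
Under $\Pi^G$, the conditional mean of $a\gamma$ given $\xi$ is $2T\xi$.
Hence $T\mu=z^G$ and $\|\mu\|_{\Sigma_0^{-1}}=\sqrt2\,\|z^G\|$.
By (F2), under $q$ the $j$th coordinate of $T(\xi-\mu)$ is sub-Gaussian with variance proxy $v_j^\top\Sigma_0^{-1}v_j\le\eps_0$.
These proxies sum to $n/2$, so $\EE_q\|T(\xi-\mu)\|_6^6\le Cn\eps_0^2$.
Moreover,
\[
    \|T\xi\|_6\le\|T\xi\|_\infty^{2/3}\|T\xi\|^{1/3}\le\eps_0^{1/3}\|\xi\|_{\Sigma_0^{-1}} .
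\]
By (F2), for a large absolute $C_1$, the set
\[
    \mathcal K=\bigl\{\xi:\|\xi\|_{\Sigma_0^{-1}}\le3\sqrt n,\ \|T\xi\|_6\le C_1(n\eps_0^2)^{1/6}\bigr\}
\]
satisfies $q(\mu+\mathcal K)\ge1-2\exp(-n^{1/3})$.

We may assume that the asserted bound is below one, with $C$ large.
Then $\eps_0\le\eps_{1/2}$, $\eps_0\log n\le1$, and $\|T\xi\|_6\le1/4$ on the compact set $\mu+3\mathcal K$.
For small $\omega>0$, apply Proposition~\ref{prop:score} on this set with $r=\xi$, $\bar u=\Sigma^{-1}\xi$, and $\Sigma=\omega I_n+\Sigma_0$.
The residual is $-V\psi(V^\top\bar u)$, so
\[
    \|u(\xi)-\Sigma^{-1}\xi\|_\Sigma\le C\bigl(\|V^\top\Sigma^{-1}\xi\|_6^3+\eps_0\|\xi\|_{\Sigma^{-1}}\bigr).
\]
As $\omega\downarrow0$, $Z\to Z_0$ pointwise, because $Z_0$ is positive and log-concave and hence bounded and continuous.
It follows that $\log(f/q)$ is Lipschitz on $\mu+3\mathcal K$ for $\|\cdot\|_{\Sigma_0^{-1}}$, with constant $C\{\eps_0(\sqrt n+\|z^G\|)+\|z^G\|_6^3\}$.
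Lemma~\ref{lem:local} completes the proof.
\end{proof}

\section{Proofs of the corollaries}
\label{supp:cor}

We start with two properties of the reduced posterior.

\begin{lemma}[Reduced posterior]
\label{lem:reduced}
Under Assumption~\ref{ass:random}, the following hold uniformly over sets of tuning parameters on which $\sup\be\to0$.
A draw from $\Pi_A^*$ satisfies $\|\alpha-\alpha^{\lambda_*}\|=O_p(\sqrt{\be}\,\lambda_*)$.
If $j\in A$ and
\[
    z_j^*=\EE[\sx_j(\sy-\sx_A^\top\alpha^{\lambda_*})]/\lambda_*
\]
is bounded away from $\pm1$, the law of $a\alpha_j$ is within $o_p(1)$ in total variation of the density $\frac12\{1-(z_j^*)^2\}\exp(z_j^*t-|t|)$.
\end{lemma}

\begin{proof}
The first claim follows from (F2), Lemma~\ref{lem:design}(iii), and $w/n=\be\lambda_*^2$.
For the second, the optimality condition gives $\alpha_j^{\lambda_*}=0$.
Given the other coordinates, $t=a\alpha_j$ has density proportional to
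\[
    \exp\Bigl\{-|t|+t\,\frac{x_j^\top(y-X_{A\setminus j}\alpha_{A\setminus j})}{n\lambda_*}-\frac{t^2\|x_j\|^2}{2a^2w}\Bigr\}.
\]
The coefficient of $t$ is $z_j^*+O_p(\sqrt{\be})$ by the first claim, and that of $t^2$ is $O_p(\be)$.
Dominated convergence gives the result.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:calib}]
Here $\be=O(1/n)$, so Theorem~\ref{thm:eff}(i) applies.
For $\kappa<\infty$, concentration follows from the first part of Lemma~\ref{lem:reduced} and continuity of $l\mapsto\alpha^l$.
For $\kappa=\infty$, it follows from the second part and $a\to\infty$.
Since $\Pi_A$ is log-concave, its mean has the same limit.

(i) Now $\kappa<\infty$, so $w$ converges.
The last step in the proof of Theorem~\ref{thm:main} shows that $\Pi_A^*$, and hence $\Pi_A$, is within $o_p(1)$ of $N(\check\alpha^{\lambda_*},H_*^{-1})$.
By (F1), applied along almost surely convergent subsequences, $m_A=\check\alpha^{\lambda_*}+o_p(n^{-1/2})$ and $n\Sigma_A=wJ^{-1}+o_p(1)$.
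The calibrated limit follows by affine invariance of total variation.

With probability tending to one, $\sgn(\check\alpha^\lambda)=\sigma$, and then
\[
    \check\alpha^\lambda=(X_A^\top X_A/n)^{-1}(X_A^\top y/n-\lambda\sigma).
\]
Hence $\sqrt n(\check\alpha^\lambda-\alpha^\lambda)\to_dN(0,\mathcal V)$, which gives the coverage.

(ii) If $\kappa=0$, the last display also holds with $\lambda_*$ in place of $\lambda$.
Thus
\[
    \sqrt n(m_A-\check\alpha^\lambda)=-\frac{2d}{\eta\lambda n^{3/2}}\{J^{-1}\sigma+o_p(1)\}+o_p(1).
\]
Both assertions follow, using $J^{-1}\mathcal V^{-1}J^{-1}=K^{-1}$.
If $\kappa>0$, then $\alpha^{\lambda_\infty}\ne\alpha^\lambda$, because a nonzero lasso solution determines its penalty through the optimality condition.
In this case $m_A$ is inconsistent and the coverage tends to zero.

(iii) By Lemma~\ref{lem:reduced}, the law of $a\alpha_j$ tends to a fixed asymmetric Laplace law.
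This law has positive distance from the set of all normal laws.
If a nonsingular affine image of $\Pi_A$ is within $b$ of a normal law, then so is the law of $a\alpha_j$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:blasso}]
Here $c(\alpha)=0$ for all $\alpha$, and $\be\le n/(2d)$ for all $\lambda$.
We may therefore replace $\Pi_A$ by $\Pi_A^*$, using Theorem~\ref{thm:eff}(ii) for parts (i) and (ii), and Theorem~\ref{thm:eff}(i) for part (iii).
Since $J=I_s$,
\[
    \alpha_j^l=\sgn(\beta_j)\max(|\beta_j|-l,0).
\]
Fix $L>2|\beta_j|$.
Uniformly over $\lambda_*\le L$, Lemma~\ref{lem:reduced} gives
\[
    |\beta_j|-\sgn(\beta_j)\theta_j=\{1+o_p(1)\}\min(|\beta_j|,\lambda_*)
\]
under the reduced posterior.
By \eqref{eq:floor} and $d/p\to1$, the mass of $E_n$ tends to zero.

Uniformly over $\lambda_*>L$, the second part of the lemma applies with $z_j^*=\beta_j/\lambda_*$.
The half-line containing $\beta_j$, and hence $E_n$, then has mass at most $(1+|\beta_j|/L)/2+o_p(1)$.
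Letting $L\to\infty$ proves (iii) and the first claim of (i).

In the range $\lambda_*>L$ the variable $a\theta_j$ is also tight.
If $n\lambda_n\to\infty$, then $\theta_j\to_p0$ there, whereas $|\theta_j|\ge(1-c)|\beta_j|$ on $E_n$.
So $\Pi(E_n)\to_p0$ in both ranges.
The posterior mass at or beyond $\beta_j$ then tends to zero, which gives the claim on equal-tailed intervals.

For the penalty in (ii), $\lambda_*=\{1+o(1)\}\sqrt{8p/\eta}/n$ and $a\to\infty$.
The same two cases give $|\theta_j-\beta_j|=\{1+o_p(1)\}\Delta_n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:huber}]
As in Lemma~\ref{lem:design}(i), $\|\Sigma_0-vI_n\|\to_p0$, $\eps_0=O_p(1/n)$, and $\|X_I\|=O_p(n)$.
Integration by parts under $\Pi^G$ gives $z^G=-X_I^\top b/(n\lambda)$, where $b_i$ is the posterior mean of the derivative of the $i$th loss.
The $b_i$ are bounded, so $\|z^G\|=O_p(\sqrt n)$.

The vector $b$ depends on $X_I$ only through $X_IX_I^\top$.
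Since $X_IO$ has the law of $X_I$ for orthogonal $O$, the vector $z^G$ is spherically symmetric in $\RR^d$.
Hence $\|z^G\|_6^3=O_p(\|z^G\|^3/d)=O_p(n^{-1/2})$.
This proves the first claim, and we may work with $\Pi^G$.

The density of $\alpha$ under $\Pi^G$ is proportional to $\exp\{-\eta nG_n(\alpha)\}$, where
\[
    G_n(\alpha)=\lambda\|\alpha\|_1-\frac1{\eta n}\log\EE_{\xi\sim N(0,\Sigma_0)}\exp\Bigl[-\eta\sum_i\rho\{y_i,(X_A\alpha)_i+\xi_i\}\Bigr].
\]
This function is convex by (F1).
Fix $0<v_1<v<v_2$.
With probability tending to one, the $N(0,\Sigma_0)$ density is at least $(v_1/v_2)^{n/2}$ times the $N(0,v_1I_n)$ density and at most $(v_2/v_1)^{n/2}$ times the $N(0,v_2I_n)$ density.
The Lipschitz property of $\rho$ makes $\rho_v-\rho$ bounded, and makes $\rho_v$ continuous in $v$ uniformly in $(y,t)$.
The law of large numbers, followed by $v_1,v_2\to v$, shows that $G_n$ converges pointwise in probability to \eqref{eq:smooth}.

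By convexity the convergence is locally uniform.
The limit is coercive, so outside any fixed neighborhood of its minimizers, $G_n-\min G_n$ is eventually bounded below by a positive multiple of $1+\|\alpha\|$, with probability tending to one.
This proves concentration.

For the Huber loss, $\rho_v$ is an even convex function of $y-t$.
Its second derivative is at most $1/(\eta v)$, because $e^{-\eta\rho_v}$ is a convolution with the $N(0,v)$ density.
The $j$th partial derivative of the first term of \eqref{eq:smooth} at zero is therefore at most $\EE|\sx_j\sy|/(\eta v)$ in absolute value.
Under the stated condition this is below $\lambda$, so zero is the unique minimizer.
\end{proof}

\end{document}
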